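# THE WEAKEST CONSTRAINT QUALIFICATION FOR SUFFICIENCY OF EXACT PENALTY MINIMIZATION IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For a feasible system of finite convex inequalities on $R^n$, we give a constraint qualification that is necessary and sufficient for the following property: every finite convex objective has a threshold such that any minimizer of the penalty function, for any one parameter above the threshold, solves the convex program. The program is not assumed to be solvable. The qualification remains necessary if only $C^\infty$ convex objectives with bounded gradient are admitted. It is strictly weaker than the Farkas–Minkowski condition and strictly stronger than the basic constraint qualification. For differentiable constraints and the $\ell_1$ penalty it reduces to Abadie's condition, and we then bound the threshold explicitly. For nondifferentiable constraints, the big-M method can work for all convex objectives with one artificial variable per constraint, yet fail with a single artificial variable.

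AMS Subject Classifications: 90C25, 90C30, 90C46

Key Words: Convex programming, penalty functions, constraint qualifications, big-M method

## 1. Introduction

We study the convex program

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le 0 \tag{1.1}$$

where $f:R^n\to R$ and $g:R^n\to R^m$ are convex. The feasible set $S$ is assumed nonempty throughout. The value $v:=\inf_S f$ may be unattained or equal to $-\infty$.

A *residual* is a convex function $r:R^n\to[0,\infty)$ whose zero set is $S$. The usual choices are $r_1(x):=\|g(x)_+\|_1$ and $r_\infty(x):=\|g(x)_+\|_\infty$. The associated penalty function is

$$P(x,\alpha):=f(x)+\alpha r(x). \tag{1.2}$$

A feasible minimizer of $P(\cdot,\alpha)$ over $R^n$ solves (1.1). Hence the least threshold beyond which all minimizers solve (1.1) is

$$\bar\alpha(f):=\sup\{\alpha>0\mid P(\cdot,\alpha)\text{ has an infeasible minimizer}\}, \tag{1.3}$$

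with $\sup\emptyset=0$. We call $r$ *sufficient for* $f$ if $\bar\alpha(f)<\infty$.

Zangwill [17] proved that $r_1$ is sufficient when (1.1) is solvable and has a Slater point. Mangasarian [13, Theorem 3.1] removed the solvability assumption. He required instead differentiable $f$ and $g$, a bound for $\nabla f$ on $S$, an asymptotic constraint qualification, and the relaxed Slater condition (some feasible point satisfies all nonaffine constraints strictly).

More general results rest on the inequality

$$f(x)+\lambda r(x)\ge v\quad\text{for all }x\in R^n, \tag{1.4}$$

where $\lambda\ge0$. It implies $\bar\alpha(f)\le\lambda$, because $P(x,\alpha)>P(x,\lambda)\ge v\ge\inf P(\cdot,\alpha)$ for infeasible $x$ and $\alpha>\lambda$. Its relation to multipliers and calmness is treated by Bertsekas [1], Burke [3] and Dolgopolik [6], and recently, without solvability, by Jiao, Pham and Tuyen [10, Theorems 3.1 and 3.2].

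For $r=r_1$ and finite $v$, inequality (1.4) holds for some $\lambda$ exactly when there is a *Kuhn–Tucker vector*, that is, a $u\ge0$ with $f+ug\ge v$ on $R^n$. Such vectors exist for all convex $f$ with finite $v$ if and only if the *Farkas–Minkowski condition* holds [2, 5, 8]. This condition says that every affine function nonpositive on $S$ is majorized by $ug$ for some $u\ge0$. It follows from the relaxed Slater condition. So if only a finite threshold is wanted, it is already known that Mangasarian's hypotheses can be replaced by the Farkas–Minkowski condition. For solvable programs, the weaker basic constraint qualification [9, 11] is the exact requirement.

Neither condition settles the question addressed by [13, Theorem 3.1]. Without solvability, we show that the Farkas–Minkowski condition is not necessary and that the basic constraint qualification is not enough. Our main result, Theorem 3.2, gives a condition on $r$ alone that holds if and only if $r$ is sufficient for every convex $f$. When it fails, sufficiency fails for a $C^\infty$ convex objective with bounded gradient. Thus it cannot be weakened even for the objectives admitted in [13].

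The new cases covered are those where (1.4) fails for every $\lambda$. There the theorem asserts that $P(\cdot,\alpha)$ has no minimizer for large $\alpha$, so that no false solution is produced. In this generality we prove that $\bar\alpha(f)$ is finite but do not estimate it.

Two further results accompany the main one. Theorem 3.3 determines when sufficiency persists for all residuals within constant factors of $r$. Theorem 3.4 shows that, for differentiable $g$ and $r=r_1$, all these conditions reduce to Abadie's, and it bounds the threshold. Table 1 summarizes the situation.

| Property required for all convex $f$ | Necessary and sufficient condition | Source |
|---|---|---|
| Kuhn–Tucker vector whenever $v$ is finite | Farkas–Minkowski | [2, 5, 8] |
| Sufficiency of all residuals equivalent to $r$ | (2.1) for all marginals of $r$ | Theorem 3.3 |
| Sufficiency of $r$ | Ratio qualification (3.4) | Theorem 3.2 |
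| Sufficiency of $r$ whenever (1.1) is solvable | Basic qualification (2.1) | [9, 11]; Theorem 2.1 |

*Table 1: For $r=r_1$ or $r_\infty$, each condition implies the one below it. No implication can be reversed, even for $n=2$.*

Section 4 applies the results to the big-M method and gives an example separating the four conditions.

Our notation is as follows. The scalar product is written $xy$, the Euclidean norm is $\|\cdot\|$, the componentwise positive part is $x_+$, and $e$ is a vector of ones. The subdifferential is $\partial$, the relative interior is $\operatorname{ri}$, and $\pi_V$ is the orthogonal projection on a subspace $V$. Besides elementary convex analysis, we use two facts from Rockafellar [15].

- **(R1)** If $v$ is finite and the relaxed Slater condition holds, then a Kuhn–Tucker vector exists [15, Theorem 28.2].
- **(R2)** All nonempty level sets of a finite convex function have the same recession directions, and the function is nonincreasing along them. If $f$ and $S$ have no common nonzero recession direction, then (1.1) is solvable [15, Theorems 8.6, 8.7 and 27.3].

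## 2. Sufficiency When the Minimization Problem Is Solvable

The residual $r$ satisfies the *basic constraint qualification* if

$$\begin{gathered}\text{whenever } z\in S \text{ and } p(x-z)\le0 \text{ for all } x\in S,\\ \text{there is } \lambda\ge0 \text{ with } p(x-z)\le\lambda r(x)\text{ for all }x\in R^n.\end{gathered} \tag{2.1}$$

Equivalently, $\partial r(z)$ generates the normal cone to $S$ at each $z\in S$. For a subspace $V$, define the *marginal*

$$r_V(x):=\inf\{r(y)\mid y\in x+V^\perp\}.$$

It is convex, satisfies $0\le r_V\le r$, and depends only on $\pi_Vx$. Let $S_V\supset S$ be its zero set. Condition (2.1) for $r_V$ is understood with $S_V$ in place of $S$. Note that $r_{R^n}=r$.

The following theorem is in substance known [9, 11]. We prove it in the form needed later.

**2.1 Theorem** (Role of the basic constraint qualification) Let $r$ be a residual.

(a) Let $r$ satisfy (2.1), let $f$ be convex, and let (1.1) be solvable. Then (1.4) holds for some $\lambda$. For each $\alpha>\lambda$, the minimizers of $P(\cdot,\alpha)$ are exactly the solutions of (1.1).

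(b) Let $r_V$ violate (2.1). Then there is a $C^\infty$ convex $f$ with bounded gradient, depending only on $\pi_Vx$ and attaining its minimum on $S_V$, such that for every $\alpha>0$ the function $f+\alpha r_V$ has a minimizer $y$ with $r_V(y)>0$.

**Proof** (a) Let $z$ solve (1.1). There is a normal $p$ to $S$ at $z$ with $-p\in\partial f(z)$. By (2.1),

$$f(x)+\lambda r(x)\ge f(z)-p(x-z)+p(x-z)=v.$$

This is (1.4). So every solution minimizes $P(\cdot,\alpha)$ for $\alpha\ge\lambda$, and $\bar\alpha(f)\le\lambda$.

(b) Let $z\in S_V$ and $p$ violate (2.1) for $r_V$. Since $S_V+V^\perp=S_V$, we have $p\in V$. Put

$$f(x):=-p(x-z)+(\|p\|+1)\sqrt{1+\|\pi_V(x-z)\|^2}.$$

Then $z$ minimizes $f$ on $S_V$. The function $f+\alpha r_V$ depends only on $\pi_Vx$ and is coercive on $V$, so it has a minimizer $y$. If $r_V(y)=0$, then $z$ is a minimizer too. This gives $p=-\nabla f(z)\in\alpha\,\partial r_V(z)$, contrary to the choice of $p$. □

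In one simple situation, the existence of a penalty minimizer already forces solvability.

**2.2 Corollary** Suppose that the residual $r$ satisfies (2.1) and is not a positive constant on any half-line. Then $r$ is sufficient for every convex $f$.

**Proof** By Theorem 2.1 we may assume that (1.1) has no solution. By (R2), $f$ and $r$ are then both nonincreasing along some $d\ne0$. A minimizer $x$ of $P(\cdot,\alpha)$ with $\alpha>0$ would be infeasible. The inequality $P(x+td,\alpha)\ge P(x,\alpha)$ would then force $r(x+td)=r(x)>0$ for all $t\ge0$. So there is no minimizer. □

## 3. Sufficiency When Solvability Is Not Assumed

A *flat sequence* for $r$ consists of points $x^k$, vectors $s^k$, and two further vectors $p,z\in R^n$ such that

$$r(x^k)>0,\quad s^k\in\partial r(x^k),\quad r(x^k)\to0,\quad s^k\to0,\quad p^k:=\frac{s^k}{\|s^k\|}\to p, \tag{3.1}$$

$$\lim_{k\to\infty}s^j(x^k-z)=0\quad\text{for each fixed }j. \tag{3.2}$$

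Here $s^k\neq0$ because $x^k$ does not minimize $r$. Every subsequence of a flat sequence is flat, with the same $p$ and $z$.

If $W$ is the span of all the $s^j$, then (3.2) says that $\pi_W(x^k-z)\to0$. Since $p^k,p\in W$, both $p^k(x^k-z)$ and $p(x^k-z)$ tend to zero. The $x^k$ may be unbounded and $z$ may be infeasible: $z$ is a limit only as measured by the subgradients. Describing divergent sequences through linear functionals is also the idea behind the astral space of [7].

Letting $k\to\infty$ in $r(x^k)\ge r(x^j)+s^j(x^k-x^j)$ gives

$$s^j(x^j-z)\ge r(x^j)>0. \tag{3.3}$$

We can therefore state the *ratio constraint qualification*:

$$\limsup_{k\to\infty}\rho_k<1\ \text{ for every flat sequence, where }\ \rho_k:=\frac{p(x^k-z)}{p^k(x^k-z)}. \tag{3.4}$$

The ratio compares the displacement $x^k-z$ measured along the limiting normal with the same displacement measured along the current normal. No objective function is involved. The next lemma connects (3.4) with (2.1).

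**3.1 Lemma** Given a flat sequence, let $V$ be a subspace that contains all $s^k$ and satisfies $\pi_V(x^k-z)\to0$. If $r_V$ satisfies (2.1), then $\limsup\rho_k\le0$.

**Proof** By continuity, $r_V(z)=\lim r_V(x^k)=0$. The affine minorant $r(x^k)+s^k(x-x^k)$ of $r$ is constant along $V^\perp$, so it also minorizes $r_V$. Hence $p^k(x-x^k)\le0$ for $x\in S_V$, and in the limit $p(x-z)\le0$ on $S_V$. Now (2.1) and (3.3) give

$$p(x^k-z)\le\lambda r_V(x^k)\le\lambda r(x^k)\le\lambda\|s^k\|\,p^k(x^k-z).$$

Thus $\rho_k\le\lambda\|s^k\|\to0$. □

**3.2 Theorem** (Weakest constraint qualification for sufficiency) Let $r$ be a residual of the nonempty set $S\subset R^n$. The following are equivalent.

(a) The ratio constraint qualification (3.4) holds.

(b) For every convex $f:R^n\to R$ there is a finite $\bar\alpha$ such that, for each $\alpha>\bar\alpha$, a point minimizes $P(\cdot,\alpha)$ over $R^n$ if and only if it solves (1.1).

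(c) The residual $r$ is sufficient for every $C^\infty$ convex $f$ whose gradient is bounded on $R^n$.

**Proof** Clearly (b) implies (c).

*(Sufficiency of (3.4): (a) implies (b).)* We first show that $\bar\alpha(f)<\infty$ for every convex $f$. Otherwise there are $0<\alpha_1<\alpha_2<\cdots\to\infty$ and infeasible minimizers $x^k$ of $P(\cdot,\alpha_k)$. Fix $x^0\in S$ and put $v_k:=P(x^k,\alpha_k)$. Then

$$f(x^k)\le v_k\le f(x^0),\qquad v_1\le P(x^k,\alpha_1)=v_k-(\alpha_k-\alpha_1)r(x^k).$$

Hence $v_k\ge v_1$ and $r(x^k)\to0$. By the subdifferential sum rule there is $s^k\in\partial r(x^k)$ such that, with $q^k:=\alpha_ks^k$,

$$f(x)\ge f(x^k)-q^k(x-x^k)\quad\text{for all }x. \tag{3.5}$$

Since $q^k(x^0-x^k)\le-\alpha_kr(x^k)$, inequality (3.5) gives $f(x^0-w)\ge v_k+q^kw$ for all $w$. Therefore

$$\|q^k\|\le\max_{\|w\|\le1}f(x^0-w)-v_1.$$

So $\{q^k\}$ is bounded and $s^k\to0$.

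For fixed $j$, inequality (3.5) and the subgradient inequality for $r$ give

$$f(x^j)-f(x^0)\le f(x^j)-f(x^k)\le q^j(x^k-x^j)\le\alpha_jr(x^k).$$

Thus $s^jx^k$ is bounded in $k$. Finitely many of the $s^j$ span $W:=\operatorname{span}\{s^j\}$, so $\{\pi_Wx^k\}$ is bounded. Pass to a subsequence along which $\pi_Wx^k\to z$, $q^k\to q$ and $p^k\to p$. This subsequence is flat.

Adding two instances of (3.5), and using $q^j-q^k\in W$, we get

$$(q^j-q^k)(x^j-\pi_Wx^k)=(q^j-q^k)(x^j-x^k)\le0.$$

Let $k\to\infty$ and use (3.3). The result is

$$0<q^j(x^j-z)\le q(x^j-z).$$

Hence $q\ne0$ and $q=\|q\|p$. It follows that $\rho_j\ge\|q^j\|/\|q\|\to1$, which contradicts (3.4).

So $r$ is sufficient for every convex $f$. By Theorem 2.1(b) with $V=R^n$, it satisfies (2.1). If (1.1) is solvable, (b) now follows from Theorem 2.1(a). If it is not, $P(\cdot,\alpha)$ has no minimizer for $\alpha>\bar\alpha(f)$, and (b) holds again.

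*(Necessity of (3.4): (c) implies (a).)* Assume (c). By Theorem 2.1(b), $r$ satisfies (2.1). Suppose that a flat sequence has $\limsup\rho_k\ge1$. After passing to a subsequence, there are $\theta_k\in[\frac12,1)$ with $\theta_k\to1$ and $\rho_k>\theta_k$. We construct an objective that contradicts (c).

*Step 1: the sequence escapes to infinity.* Suppose a subsequence of $\{x^k\}$ converges to $\bar x$. By (3.2), $\bar x-z$ is orthogonal to all $s^j$ and hence to $p$. So $z$ can be replaced by $\bar x$ without changing the ratios. Lemma 3.1 with $V=R^n$ then contradicts $\rho_k>\frac12$.

Thus $\|x^k\|\to\infty$. Passing to a subsequence, we may assume that $x^k/\|x^k\|\to d$ and that the numbers $t_k:=dx^k\ge1$ increase to infinity.

*Step 2: affine pieces.* Put

$$\alpha_k:=\frac{\theta_k}{\|s^k\|},\qquad q^k:=\alpha_ks^k=\theta_kp^k,\qquad \delta_k:=\tfrac12(p-q^k)(x^k-z).$$

Then $\alpha_k\to\infty$, $q^k\to p$ and $\delta_k\to0$. Also $\delta_k=\frac12(\rho_k-\theta_k)\,p^k(x^k-z)>0$. Define

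$$F(x):=-p(x-z),\qquad F_k(x):=-q^k(x-z)-\delta_k.$$

Then $F_k\to F$ uniformly on bounded sets, and $F_k(x^k)-F(x^k)=\delta_k$. As $k\to\infty$ with $j$ fixed, we have $F_k(x^k)\to0$ and, by (3.2), $F_j(x^k)\to-\delta_j$. Therefore

$$F_k(x^k)-F_j(x^k)\to\delta_j,\qquad F_j(x^j)-F_k(x^j)\to\delta_j.$$

Extract a subsequence inductively so that $\delta_k$ decreases and both differences are at least $\delta_j/2$ whenever $j<k$. After renumbering,

$$F_k(x^k)-F_j(x^k)\ge\tfrac14(\delta_j+\delta_k)\quad\text{for all } j,k\ge1,\ j\ne k. \tag{3.6}$$

*Step 3: a smooth function slightly above $F$.* Fix a $C^\infty$ convex $\psi:R\to R$ that vanishes on $[0,\infty)$, is positive on $(-\infty,0)$, and has $\psi'=-1$ on $(-\infty,-1]$. Then $\psi(t)\le|t|$, and each derivative of $\psi$ of positive order is bounded. The series

$$\eta(x):=\sum_{k\ge1}2^{-k-1}\,\frac{\delta_k}{t_k}\,\psi(dx-t_k)$$

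converges locally uniformly together with all its derivatives. Its sum is convex and $C^\infty$, has bounded gradient, and is positive everywhere because $t_k\to\infty$.

At $x^i$ only the terms with $k>i$ are nonzero, and for these $\psi(t_i-t_k)\le t_k$. Hence $\eta(x^i)\le\delta_i/2$. With $F_0:=F+\eta$ we obtain

$$F_k(x^k)-F_0(x^k)\ge\tfrac12\delta_k\quad\text{for all }k\ge1. \tag{3.7}$$

*Step 4: gluing.* We use the standard regularized maximum (see [4, Chapter I, §5]). Let $\omega$ be an even $C^\infty$ probability density supported in $[-\frac14,\frac14]$, and set

$$f_N(x):=\int_{R^N}\max\{F_0(x),\,F_1(x)+\delta_1\xi_1,\dots,F_N(x)+\delta_N\xi_N\}\prod_{i=1}^N\omega(\xi_i)\,d\xi .$$

Each $f_N$ is convex, with a Lipschitz constant independent of $N$. It is $C^\infty$ because

$$f_N=F_0+M_N(F_1-F_0,\dots,F_N-F_0),$$

where $M_N$ is the convolution of $\max\{0,y_1,\dots,y_N\}$ with a smooth compactly supported kernel.

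On any closed ball $\eta$ has a positive minimum, so $F_k+\delta_k/4<F_0$ on that ball for all large $k$. Hence $f_N$ is independent of $N$ on the ball once $N$ is large. It follows that $f:=\lim f_N$ is a $C^\infty$ convex function with bounded gradient.

Since $\omega$ has mean zero, $f\ge F_k$ on $R^n$. By (3.6) and (3.7), for $N\ge k$ the $k$th term attains the maximum at $x^k$ for every $\xi$ in the support. Hence $f(x^k)=F_k(x^k)$. Consequently, for all $x$,

$$P(x,\alpha_k)\ge F_k(x)+\alpha_kr(x^k)+q^k(x-x^k)=F_k(x^k)+\alpha_kr(x^k)=P(x^k,\alpha_k).$$

So the infeasible point $x^k$ minimizes $P(\cdot,\alpha_k)$, and $\alpha_k\to\infty$. This contradicts (c). □

Call two residuals $r$ and $r'$ *equivalent* if $cr\le r'\le Cr$ for some constants $c,C>0$. Condition (2.1), the existence of a $\lambda$ in (1.4), and the existence of an error bound are all preserved under equivalence. Section 4 shows that (3.4) is not. The next result identifies when it holds for all equivalent residuals.

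**3.3 Theorem** (Sufficiency of all equivalent residuals) Let $r$ be a residual. Every residual equivalent to $r$ is sufficient for every convex $f$ if and only if $r_V$ satisfies (2.1) for every subspace $V$.

**Proof** *(Sufficiency)* Let $r'$ be equivalent to $r$. Then $cr_V\le r'_V\le Cr_V$, so every $r'_V$ satisfies (2.1). Given a flat sequence for $r'$, apply Lemma 3.1 with $V=\operatorname{span}\{s^k\}$. This proves (3.4) for $r'$, and Theorem 3.2 applies.

*(Necessity)* Let $r_V$ violate (2.1), and take $f$ from Theorem 2.1(b). The residual $r':=\max\{r,2r_V\}$ satisfies $r\le r'\le2r$. For $\alpha>0$, let $y$ be a minimizer of $f+2\alpha r_V$ with $r_V(y)>0$. Choose $x\in y+V^\perp$ with $r(x)\le2r_V(y)$.

Then $x$ also minimizes $f+2\alpha r_V$, and $r'(x)=2r_V(x)>0$. Since $r'\ge2r_V$, the infeasible point $x$ minimizes $f+\alpha r'$. As $\alpha$ was arbitrary, $r'$ is not sufficient for $f$. □

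We now return to the differentiable constraints of [13]. *Abadie's condition* requires that, at every $z\in S$, the normal cone to $S$ be generated by the gradients of the active constraints. Li [12] related this condition to local error bounds. We show that it also controls programs whose infimum is not attained. The proof uses two familiar devices: isolating the constraints that vanish on all of $S$ (see [16]), and the constancy of the gradient on a solution set [14].

To state the threshold, fix $x^0\in\operatorname{ri}S$. Let $J$ be the set of indices active at $x^0$, let $K$ be its complement, and put $B:=\nabla g_J(x^0)$. Choose $\varepsilon>0$ such that $g_K(x)\le0$ for $\|x-x^0\|\le\varepsilon$. Define

$$\gamma:=\min_{i\in K}\,(-g_i(x^0)),$$

$$\mu:=\max\{\|w\|_\infty\mid w\ge0,\ \|wB_I\|=1,\ I\subset J,\ \text{rows of }B_I\text{ linearly independent}\}.$$

An empty minimum is $\infty$ and an empty maximum is $0$. The number $\mu$ is finite, because $w$ ranges over finitely many compact sets.

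**3.4 Theorem** (Differentiable constraints) Let $g$ be convex on $R^n$ and differentiable at each point of $S\neq\emptyset$, and let $r=r_1$. The following are equivalent.

(a) The residual $r_1$ is sufficient for every convex $f$, that is, (3.4) holds.

(b) Abadie's condition holds.

(c) A Kuhn–Tucker vector exists for every convex $f$ with finite $v$.

Under these conditions, $\bar\alpha(f)=0$ if $v=-\infty$, and otherwise

$$\bar\alpha(f)\le\Delta\max\Big\{\frac1\gamma,\frac\mu\varepsilon\Big\},\qquad \Delta:=\max_{\|x-x^0\|\le\varepsilon}f(x)-v. \tag{3.8}$$

**Proof** Assume (a). Then (2.1) holds by Theorem 2.1(b). For $z\in S$, the set $\partial r_1(z)$ is the sum of the segments $[0,1]\nabla g_i(z)$ over the active indices. This gives (b).

Assume (c). A Kuhn–Tucker vector $u$ gives (1.4) with $\lambda=\|u\|_\infty$. If $v=-\infty$, then $P(\cdot,\alpha)$ has no minimizer. This gives (a).

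Finally assume (b). For $i\in J$, the convex function $g_i$ attains its maximum over $S$ at a relative interior point, so it vanishes on $S$. Hence $B_i(x-x^0)=0$ on $S$. The nonnegative function $g_i(x)-B_i(x-x^0)$ is therefore minimized at each point of $S$, and so $\nabla g_i=B_i$ throughout $S$. We claim that

$$S=\{x\mid B(x-x^0)\le0,\ g_K(x)\le0\}. \tag{3.9}$$

The inclusion $\subset$ is clear. Let $D$ be the subspace parallel to the affine hull of $S$. By (b) at $x^0$, the rows of $B$ generate the cone $D^\perp$. Hence any $y$ in the right side of (3.9) lies in $x^0+D$.

Suppose such a $y$ is not in $S$. Let $w$ be the last point of the segment from $x^0$ to $y$ that lies in $S$. Then $w$ is a relative boundary point of $S$, and $g_K(w)<0$ because $w\ne y$. The active gradients at $w$ are thus the rows of $B$. By (b), the normal cone at $w$ is $D^\perp$. But a relative boundary point has a normal outside $D^\perp$ [15, Theorem 11.6]. This contradiction proves (3.9).

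The system in (3.9) satisfies the relaxed Slater condition at $x^0$. For finite $v$, (R1) gives $u\ge0$ with

$$f(x)+u_JB(x-x^0)+u_Kg_K(x)\ge v\quad\text{for all }x. \tag{3.10}$$

By Carathéodory's theorem we may assume, without changing $u_JB$, that $u_J$ is supported on linearly independent rows. Since $g_J(x)\ge B(x-x^0)$, the vector $u$ is a Kuhn–Tucker vector of (1.1). This proves (c).

Taking $x=x^0$ in (3.10) gives $\|u_K\|_\infty\le\Delta/\gamma$. Letting $x$ range over the ball of radius $\varepsilon$ about $x^0$ gives $\|u_JB\|\le\Delta/\varepsilon$, and hence $\|u_J\|_\infty\le\mu\Delta/\varepsilon$. Since $\bar\alpha(f)\le\|u\|_\infty$, (3.8) follows. □

The constant $\mu$ is of the same type as the one in [13, (3.3)]. It involves the Jacobian at one point, whereas the constant there is a supremum over all feasible points. In exchange, (3.8) needs a lower bound for $v$, as Zangwill's threshold does. The theorem covers systems such as $\exp(x_1)-1\le0$, $\exp(-x_1)-1\le0$, for which the relaxed Slater condition fails.

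## 4. An Application: Two Forms of the Big-M Method

The big-M method for (1.1) can use one artificial variable per constraint, as in [13], or a single one:

$$\min_{x,y}\ f(x)+\alpha\, ey\quad\text{subject to}\quad g(x)\le y,\ y\ge0, \tag{4.1}$$

$$\min_{x,\zeta}\ f(x)+\alpha\zeta\quad\text{subject to}\quad g(x)\le\zeta e,\ \zeta\ge0. \tag{4.2}$$

For $\alpha>0$, eliminating the artificial variables gives (1.2) with $r=r_1$ and $r=r_\infty$ respectively. Call a formulation *reliable* if, for every convex $f$ and all sufficiently large $\alpha$, the artificial variables vanish at each of its solutions.

By Theorem 3.2, a formulation is reliable exactly when its residual satisfies (3.4). For differentiable $g$, each formulation is reliable exactly when Abadie's condition holds. This follows from Theorems 2.1 and 3.4, because $r_\infty\le r_1\le m\,r_\infty$. For nondifferentiable constraints the two formulations can differ.

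**4.1 Proposition** Let $T:=\{(a,b)\ge0\mid a+b=1\}$. For $x\in R^2$ put $\ell_{ab}(x):=2ab-a^2x_1-b^2x_2$, and define the convex constraints

$$g_1(x):=\max_{(a,b)\in T}ab\,\ell_{ab}(x),\qquad g_2(x):=(\min\{x_2,0\})^2.$$

Then both $r_1$ and $r_\infty$ satisfy (2.1), and the Farkas–Minkowski condition fails. Formulation (4.1) is reliable. For $f(x)=x_2$ and every $\alpha>0$, formulation (4.2) has a solution with $\zeta>0$.

**Proof** Let $G:=\max_T\ell_{ab}$. We have $g_1\ge0$, with equality exactly where $G\le0$. That set is $\{x>0\mid x_1x_2\ge1\}$. Since $g_2$ vanishes on it, it equals $S$. Its recession cone is $R^2_+$.

Let $z\in S$ and let $p$ be normal to $S$ at $z$. Since $G(2,2)<0$, (R1) gives $\lambda\ge0$ with $p(x-z)\le\lambda G(x)$ for all $x$. At the endpoints of $T$, $\ell_{ab}(z)$ equals $-z_1$ or $-z_2$, which are negative. So there are $\kappa>0$ and a neighborhood of $z$ on which $\ell_{ab}\le0$ whenever $ab<\kappa$. On this neighborhood $g_1\ge\kappa G_+$. The convex function $(\lambda/\kappa)g_1(x)-p(x-z)$ therefore has a local, hence global, minimum at $z$. Thus $g_1$ satisfies (2.1), and so do $r_1\ge g_1$ and $r_\infty\ge g_1$.

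By (R2), a residual can be constant on a half-line only if the direction $d\neq0$ of the half-line lies in $R^2_+$. Along such a direction, every $\ell_{ab}$ with $ab>0$ decreases strictly. Hence $g_1(x+d)<g_1(x)$ for infeasible $x$, while $g_2(x+d)\le g_2(x)$. Corollary 2.2 applies to $r_1$, and (4.1) is reliable.

For $x_1>0$ and $c:=1+|x_2|$, we have $\ell_{ab}(x)\le c-a^2x_1$. So $\ell_{ab}(x)$ can be positive only when $a<\sqrt{c/x_1}$, and

$$g_1(x)\le c^{3/2}x_1^{-1/2}. \tag{4.3}$$

Take $f(x)=x_2$, for which $v=0$. For either residual,

$$P(x,\alpha)\ge x_2+\alpha g_2(x)\ge-\frac1{4\alpha}.$$

Set $x_2=-1/(2\alpha)$ and let $x_1\to\infty$. By (4.3), the infimum of $P(\cdot,\alpha)$ is $-1/(4\alpha)<v$. Thus no Kuhn–Tucker vector exists, and the Farkas–Minkowski condition fails. For $r_\infty$, the infimum is attained at these infeasible points as soon as $g_1(x)\le g_2(x)$. □

The example separates all four rows of Table 1.

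- The residual $r_\infty$ satisfies (2.1) but not (3.4).
- The residual $r_1$ satisfies (3.4) but is equivalent to $r_\infty$, so it violates the condition of Theorem 3.3.
- Take the single constraint $g_1\le0$. By (4.3), symmetry and monotonicity in each variable, $g_1(x+td)\to0$ as $t\to\infty$ for every nonzero $d\in R^2_+$. Corollary 2.2 therefore applies to every residual equivalent to $g_1$, and the condition of Theorem 3.3 holds. The Farkas–Minkowski condition fails, since by (4.3) $x_2+\alpha g_1(x)$ is unbounded below for every $\alpha\ge0$.

In particular, no condition that is invariant under equivalence of residuals can characterize sufficiency for general convex constraints. This rules out the existence of error bounds, calmness and the existence of multipliers as replacements for (3.4).
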